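\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
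\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\loss}{\hat{\mathcal{L}}}
\newcommand{\rco}{\rho_{\mathrm{co}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title{Large Learning Rates Can Force Unstable Recurrences\\ Only Below a Critical Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network trained on short sequences has many global minima, and the spectrum of the recurrent weight matrix decides which of them blow up on long sequences. For a single-layer linear recurrent network with $m$-dimensional tokens, training horizon $T$, and width $d\ge mT$, Kamber and Parhi computed the sharpness of each global minimum and showed that every characteristic polynomial occurs at some minimum. They hypothesized that the flattest minima require a larger spectral radius. We strengthen both theorems and show that the hypothesis is governed by the critical width $d_\star=m^2(2T-1)/(2m-1)$. If $d\ge d_\star+(m-1)/2$, then almost surely every characteristic polynomial occurs at minima whose sharpness is arbitrarily close to the least possible value, so the hypothesis is false. If $mT\le d<d_\star$, then for every $R$ there is an open set of training sets on which all nearly flattest minima have spectral radius above $R$. For scalar tokens the threshold is exactly $2T-1$. The proofs rest on an exact formula for the least sharpness over changes of hidden coordinates, which involves only the first $2T-1$ Markov parameters. For almost all data we also lower the width needed in the sharpness formula to $m\lceil T/2\rceil$, and the width needed for arbitrary characteristic polynomials to within $(m-1)/2$ of the lower bound $m^2T/(2m-1)$.
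\end{abstract}
\textbf{Keywords:} recurrent models, length generalization, flat minima, dynamical stability, partial realization, pole placement

\section{Introduction}

Recurrent models are attractive because they can be run on sequences of any length at a constant cost per token. Training, however, constrains their behavior only up to a finite horizon. In a linear recurrent neural network (RNN), one visible eigenvalue outside the unit disk makes the impulse response grow exponentially, even if the training loss is optimal. It is therefore important to know what controls the spectrum at the end of training.

\citet{kp} observed that larger learning rates lead gradient descent (GD) to minima with a larger spectral radius. For networks of width $d\ge mT$ they proved two theorems. Their Theorem~10 says that the recurrent weight matrix of a global minimizer can have any characteristic polynomial. Their Theorem~11 expresses the \emph{sharpness} of a global minimizer, that is, its largest Hessian eigenvalue, through its weights. The first theorem gives no control of the sharpness, and the second does not say which spectra are compatible with a given sharpness. Such a link is needed because a minimum is linearly stable for GD with learning rate $\eta$ exactly when its sharpness is at most $2/\eta$ \citep{wu}. Kamber and Parhi accordingly introduced the least sharpness $s(r)$ among minima of spectral radius $r$. Their Hypothesis~1, which they left open, states that $s$ is non-increasing and non-constant.

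In this paper, we control the spectrum and the sharpness together. The starting point is that the loss depends on $T$ Markov parameters, whereas the sharpness, once minimized over the hidden coordinates, depends on $2T-1$ of them. A network wide enough to match $2T-1$ Markov parameters and still place its eigenvalues freely can be flat with any spectrum. In a narrower network, we show that flatness can dictate the $T-1$ unseen Markov parameters, and through them force a large spectral radius.

Section~\ref{sec:within} sharpens the two known theorems separately, and Section~\ref{sec:beyond} contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:discussion} returns to the hypothesis. All proofs are in the appendices.

\subsection{Contributions}

Let $d_\star:=m^2(2T-1)/(2m-1)$.
\begin{itemize}
\item For $d\ge d_\star+(m-1)/2$, almost surely, prescribing the entire characteristic polynomial does not raise the infimum of the sharpness. Hence $s$ is constant (Theorem~\ref{thm:main}(i)).
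\item This width is optimal up to the additive term $(m-1)/2$. For $mT\le d<d_\star$ and any $R$, there are an open set of data and a range of learning rates for which stable minima exist and all of them have spectral radius above $R$ (Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:gd}).
\item We give an exact variational formula for the least sharpness, which is the same at every width $d\ge mT$ (Theorem~\ref{thm:sharpness}).
\item Almost surely, the sharpness formula of \citet{kp} holds from width $m\lceil T/2\rceil$ on, and their theorem on characteristic polynomials holds from width $m^2T/(2m-1)+(m-1)/2$ on (Theorems~\ref{thm:widths} and~\ref{thm:sharpness}).
\item The monotonicity clause of the hypothesis is false as stated, because of the way repeated eigenvalues are counted. It holds almost surely, at every width $d\ge mT$, for the spectral radius of the minimal realization (Propositions~\ref{prop:example} and~\ref{prop:monotone}).
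\end{itemize}

\subsection{Related Work}

\paragraph{Extrapolation in Linear RNNs.}
\citet{emami} found a bias toward short memory in infinitely wide linear RNNs, and \citet{ck22,ck23} proved extrapolation results for small steps and balanced initializations. The closest work is \citet{kp}, whose model and question we adopt.

\paragraph{Flat Minima and Dynamical Stability.}
GD often drives the sharpness to $2/\eta$ \citep{cohen}. Since reparameterization can make a minimum arbitrarily sharp \citep{dinh}, the informative quantity is the least sharpness. For feedforward linear networks it was studied by \citet{mulayoff} and determined by \citet{fang}. There, for nondegenerate inputs, all global minima compute the same function, so the question of which function flatness selects does not arise. Optimizing the coordinates of a fixed linear system through its Gramians is classical \citep{helmke}.

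\paragraph{Partial Realization and Pole Placement.}
Matching finitely many Markov parameters is the partial realization problem \citep{tether}, whose stability was examined by \citet{bl}. Its solutions admit a linear fractional parameterization \citep{abkw}, which ties it to pole placement by output feedback. Two of our lemmas are counterparts of results in that field, and their mechanisms are not new. Lemma~\ref{lem:assign} linearizes a determinant at a singular polynomial matrix. This is the dependent-compensator method of \citet{wang}, \citet{rsw}, and \citet{rw}, and our width condition parallels that of \citet{rw}. Lemma~\ref{lem:obstruction} uses compactification to show that a parameter count also obstructs stabilization, following \citet{ba} and \citet{rosenthal}. We prove both in the form we need. The new ingredients are the reduction from sharpness to partial realization and the rigidity estimate of Lemma~\ref{lem:rigid}, which shows that flatness can actually enforce the obstruction.

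\section{Notation, Problem Setup, and Preliminaries}

We write $\otimes$ for the Kronecker product, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. Blocks of a matrix are indexed from $0$. The space of real polynomials of degree at most $k$ is $\cP_k$, and $\chi_{\W}$ is the characteristic polynomial of $\W$.

\subsection{Problem Setup}

The training set consists of $N\ge m$ independent trajectories $(\mb y_0,\dots,\mb y_T)$ in $\R^m$, with $T\ge2$, of a system
\begin{equation}\label{eq:lds}
\mb x_{k+1}=\mb A\mb x_k+\mb w_k,\qquad \mb y_k=\mb C\mb x_k+\mb v_k .
\end{equation}
The initial state and the two white noise sequences are independent and Gaussian, and $\mb v_k$ has a positive definite covariance. The training set thus has an everywhere positive density. The network is
\[
\mb h_0=\mb 0,\qquad \mb h_{k+1}=\W_1\mb h_k+\W_2\mb y_k,\qquad \hat{\mb y}_{k+1}=\W_3\mb h_{k+1},
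\]
with $\bth=(\W_1,\W_2,\W_3)\in\Theta:=\R^{d\times d}\times\R^{d\times m}\times\R^{m\times d}$. Its Markov parameters are $\M_k(\bth):=\W_3\W_1^k\W_2$, and $\bPhi_L(\bth):=[\M_0(\bth)\ \cdots\ \M_{L-1}(\bth)]$. We call $\bth$ a \emph{realization of order $d$} of $\bPhi_L(\bth)$.

Let $\Y_k\in\R^{m\times N}$ collect the observations at time $k$, with $\Y_k=\mb 0$ for $k<0$. Put $\Y_+:=[\Y_1\ \cdots\ \Y_T]$ and $\Z:=(\Y_{j-i})_{0\le i,j<T}$, and define
\[
\Sig:=\tfrac1{NT}\Z\Z^\top,\qquad \bPhi^*=[\M_0^*\ \cdots\ \M_{T-1}^*]:=\Y_+\Z^\top(\Z\Z^\top)^{-1}.
\]
We always assume $\Sig\succ\mb 0$. This holds whenever $\rank\Y_0=m$, hence almost surely. The training loss is
\begin{equation}\label{eq:loss}
\loss(\bth):=\tfrac1{NT}\|\Y_+-\bPhi_T(\bth)\Z\|_F^2=\text{const}+\|(\bPhi_T(\bth)-\bPhi^*)\Sig^{1/2}\|_F^2 .
\end{equation}
Let $\Omega:=\{\bth\in\Theta:\bPhi_T(\bth)=\bPhi^*\}$. Whenever $\Omega$ is nonempty, and in particular when $d\ge mT$, it is the set of global minimizers. The sharpness is $\lambda(\bth):=\lambda_{\max}(\nabla^2\loss(\bth))$.

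\subsection{Preliminaries}

Let $\cC_k:=[\W_2\ \ \W_1\W_2\ \cdots\ \W_1^{k-1}\W_2]$, and let $\cO_k$ have block rows $\W_3,\W_3\W_1,\dots,\W_3\W_1^{k-1}$. The Gram matrices and the Hankel matrix of $\bth$ are
\[
\bP(\bth):=\cC_T^\top\cC_T,\qquad \bQ(\bth):=\cO_T\cO_T^\top,\qquad \bH(\bth):=\cO_T\cC_T=(\M_{i+j}(\bth))_{0\le i,j<T}.
\]
We identify a sequence $(\M_0,\dots,\M_{2T-2})$ with its block Hankel matrix, and call it a \emph{completion} if it begins with $\bPhi^*$. A change of hidden coordinates $\bth_{\bS}:=(\bS\W_1\bS^{-1},\bS\W_2,\W_3\bS^{-1})$ preserves the Markov parameters, $\chi_{\W_1}$, and both radii defined next.

\begin{definition}
As in \citet{kp}, $\rco(\bth)$ is the largest modulus of an eigenvalue $z$ of $\W_1$ for which both $[z\I-\W_1\ \ \W_2]$ and $[z\I-\W_1^\top\ \ \W_3^\top]$ have rank $d$, or $0$ if there is none. We write $\varrho(\bth)$ for the spectral radius of a minimal realization of $\{\M_k(\bth)\}_{k\ge0}$. We set
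\[
s(r):=\inf\{\lambda(\bth):\bth\in\Omega,\ \rco(\bth)=r\},\qquad
\bar s(r):=\inf\{\lambda(\bth):\bth\in\Omega,\ \varrho(\bth)=r\}.
\]
\end{definition}

We use the following consequence of the Kalman decomposition \citep{kailath}. The characteristic polynomial $\chi_{\min}$ of a minimal realization divides $\chi_{\W_1}$, and
\begin{equation}\label{eq:kalman}
\text{an eigenvalue fails one of the two rank tests}\iff\text{it is a root of }\chi_{\W_1}/\chi_{\min}.
\end{equation}
Hence $\rco\le\varrho$, with equality if $\bth$ is minimal or $\W_1$ has simple eigenvalues.

\begin{definition}
Let $d_L:=m^2L/(2m-1)$. The width $d$ is \emph{$L$-sufficient} if
\[
d\ge mL\qquad\text{or}\qquad d+(m-1)\lfloor d/m\rfloor>mL .
\]
\end{definition}

Since $\lfloor d/m\rfloor\ge(d-m+1)/m$, the second inequality holds when $d>d_L+(m-1)^2/(2m-1)$. It follows that \emph{every $d\ge d_L+(m-1)/2$ is $L$-sufficient}. Note that $d_\star=d_{2T-1}$.

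\section{Within Training Horizon}\label{sec:within}

The width $mT$ lets the network store its whole context. For almost all data much less is needed.

\begin{theorem}\label{thm:widths}
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] $\Omega\ne\emptyset$ if and only if $d\ge m\lceil T/2\rceil$.
\item[(ii)] If $d$ is $T$-sufficient, then every real monic polynomial of degree $d$ equals $\chi_{\W_1}$ for some $\bth\in\Omega$. If $d<d_T$, then no $\bth\in\Omega$ has $\chi_{\W_1}=z^d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:widths}. Part (i) is the classical generic order of a partial realization, applied to $\bPhi^*$.

We next describe the sharpness by matrices whose size does not depend on $d$. For symmetric $\bP,\bQ\in\R^{mT\times mT}$, define $\bN_0$ and $\bN$ by their $m^2\times m^2$ blocks, $0\le k,\ell<T$:
\begin{align*}
\bN_0(\bP,\bQ)_{k\ell}&:=\bP_{k\ell}\otimes\I_m+\I_m\otimes\bQ_{k\ell},\\
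\bN(\bP,\bQ)_{k\ell}&:=\bN_0(\bP,\bQ)_{k\ell}+\sum_{i+j=k-1}\ \sum_{i'+j'=\ell-1}\bP_{jj'}\otimes\bQ_{ii'} .
\end{align*}
Put $\sigma(\bP,\bQ):=2\lambda_{\max}\big((\Sig\otimes\I_m)\bN(\bP,\bQ)\big)$ and
\begin{equation}\label{eq:f}
f(\bH):=\min\left\{\sigma(\bP,\bQ):\begin{bmatrix}\bQ&\bH\\ \bH^\top&\bP\end{bmatrix}\succeq\mb 0\right\},\qquad
s_\star:=\min\{f(\bH):\bH\text{ is a completion}\}.
\end{equation}

\begin{theorem}\label{thm:sharpness}
The minima in \eqref{eq:f} are attained, and $f$ is jointly continuous in $(\Sig,\bH)$. Moreover:
\begin{enumerate}
\item[(i)] For every $d$ and $\bth\in\Omega$, the matrices $\nabla^2\loss(\bth)$ and $2(\Sig\otimes\I_m)\bN(\bP(\bth),\bQ(\bth))$ have the same nonzero eigenvalues. In particular, $\lambda(\bth)=\sigma(\bP(\bth),\bQ(\bth))$.
\item[(ii)] For every $d$ and $\bth\in\Omega$, we have $\inf_{\bS\in\mathrm{GL}_d(\R)}\lambda(\bth_{\bS})=f(\bH(\bth))$.
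\item[(iii)] Almost surely, $\inf_{\bth\in\Omega}\lambda(\bth)=s_\star$ for every $d\ge mT$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharpness}. Part (i) is the formula of \citet{kp} in Gram form, and by Theorem~\ref{thm:widths} it almost surely covers every global minimizer once $d\ge m\lceil T/2\rceil$. Part (ii) is the key step. It shows that the spectrum affects the attainable sharpness only through $\M_T,\dots,\M_{2T-2}$.

\section{Beyond Training Horizon}\label{sec:beyond}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $d_\star=m^2(2T-1)/(2m-1)$.
\begin{enumerate}
\item[(i)] Suppose that $d$ is $(2T-1)$-sufficient, which holds if $d\ge d_\star+(m-1)/2$. Then almost surely, for every real monic polynomial $\chi$ of degree $d$,
\[
\inf\{\lambda(\bth):\bth\in\Omega,\ \chi_{\W_1}=\chi\}=\inf_{\bth\in\Omega}\lambda(\bth)=s_\star ,
\]
and $s(r)=\bar s(r)=s_\star$ for all $r\ge0$. If $d\ge m(2T-1)$, this holds for every training set with $\Sig\succ\mb 0$.
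\item[(ii)] Suppose that $mT\le d<d_\star$ and $N\ge mT$, and let $R>0$. There are constants $0<c_1<c_2$ and a nonempty open set of training sets on which
\[
\inf_{\bth\in\Omega}\lambda(\bth)<c_1,\qquad\text{while}\qquad \lambda(\bth)>c_2\ \text{ for all }\bth\in\Omega\text{ with }\rco(\bth)\le R .
\]
This event has positive probability under every system \eqref{eq:lds}. Under a suitable such system its probability tends to $1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For (i), we perturb an optimal completion until its poles can be placed freely, and then apply Theorem~\ref{thm:sharpness}(ii). For (ii), a parameter count is not enough, because the optimal completions could all be exceptional. We therefore construct data near a pure delay for which flatness confines the completion to a small ball of our choice.

The theorem translates into statements about GD itself. The passage from sharpness to convergence is standard \citep{absil,ahn,fang}, and Appendix~\ref{app:gd} gives the details.

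\begin{corollary}\label{cor:gd}
Run GD on $\loss$ with a constant learning rate $\eta>0$.
\begin{enumerate}
\item[(i)] For data as in Theorem~\ref{thm:main}(i), let $\eta s_\star<2$, let $\chi$ be real and monic of degree $d$, and let $\varepsilon>0$. From a nonempty open set of initializations, GD converges to a global minimizer whose characteristic polynomial has all coefficients within $\varepsilon$ of those of $\chi$.
\item[(ii)] For data as in Theorem~\ref{thm:main}(ii) and all but finitely many $\eta\in[2/c_2,2/c_1]$, GD converges to a global minimizer from a nonempty open set of initializations. For almost every initialization from which it converges to a global minimizer, the limit has $\rco>R$.
\end{enumerate}
\end{corollary}

In (ii), the large spectral radius is caused by the learning rate. Minimizers with nilpotent $\W_1$ exist since $d\ge mT$, and each is stable for small $\eta$.

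\section{Discussion}\label{sec:discussion}

\paragraph{Non-Constancy of $s$.}
Hypothesis~1 of \citet{kp} asserts that $s$ is non-increasing and non-constant whenever $d\ge mT$, $T\ge2$, and $\Sig\succ\mb 0$. By Theorem~\ref{thm:main}, non-constancy fails almost surely above the critical width and holds with positive probability below it. For scalar tokens the two regimes are $d\ge2T-1$ and $T\le d\le2T-2$. At the smallest width $d=mT$, part (i) applies if $m>T$ and part (ii) applies if $m<T$. For $m=2$ and $T=16$, the transition lies between $d=41$ and $d=42$.

The linear RNN experiments of \citet{kp} use $m=2$, $T\le16$, and $d=128\ge m(2T-1)$. Thus $s$ is constant on their training sets, and linear stability alone cannot account for the growth of $\rco$ that they observe. An explanation has to use the initialization or the trajectory.

\paragraph{Monotonicity of $s$.}
By \eqref{eq:kalman}, $\rco$ ignores a pole of the network if $\W_1$ has an unused copy of the same eigenvalue. This is enough to break monotonicity.

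\begin{proposition}\label{prop:example}
Let $m=N=1$, $T=d=2$, and $(y_0,y_1,y_2)=(1,2,0)$. Then $s(0)=4$ and $8\le s(1)<\infty$.
\end{proposition}

The radius $\varrho$ counts every pole, and for it the monotonicity clause is true.

\begin{proposition}\label{prop:monotone}
Almost surely, for every $d\ge mT$, the function $\bar s$ is finite and non-increasing on $[0,\infty)$, and $\bar s(r)\to s_\star$ as $r\to\infty$.
\end{proposition}

The proofs are in Appendices~\ref{app:example} and~\ref{app:monotone}. Since $\rco\le\varrho$, Theorem~\ref{thm:main}(ii) also bounds $\bar s$ from below on $[0,R]$. With $\bar s$ in place of $s$, the full hypothesis therefore holds with positive probability in the setting of Theorem~\ref{thm:main}(ii), and fails almost surely in the setting of Theorem~\ref{thm:main}(i).

\section{Conclusion}

Flatness can force a large spectral radius in a linear RNN of width below $m^2(2T-1)/(2m-1)$, and almost surely it excludes no spectrum once the width is slightly larger. Our bounds leave at most $\lfloor m/2\rfloor$ widths undecided, all in $[d_\star,d_\star+(m-1)/2)$. Theorem~\ref{thm:main}(i) concerns an infimum, and it does not bound $\|\W_1\|$ along the minimizers that approach it. We also do not determine which stable minimum GD reaches from a standard random initialization.

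\appendix

\section{Technical Preliminaries}

\subsection{Training Data}

Let $\mb U\in\R^{mT\times mT}$ be the block upper shift, $(\mb U\mb x)_i=\mb x_{i+1}$, with last block zero.

\begin{lemma}\label{lem:data}
(i) Almost surely, $\bPhi^*$ lies outside any fixed Lebesgue null set. (ii) If $N\ge mT$, then every pair $(\Sig,\bPhi^*)$ with $\Sig$ symmetric and $\Sig-\mb U\Sig\mb U^\top\succ\mb 0$ arises from some training set.
\end{lemma}

\begin{proof}
(i) The map from training sets to $\bPhi^*$ is rational. It is onto, because $\Y_0$ of rank $m$ and $\Y_{k+1}=\sum_{i\le k}\M_i\Y_{k-i}$ give $\M_i^*=\M_i$. By Sard's theorem its differential is onto somewhere, hence off a proper algebraic set. A submersion pulls null sets back to null sets, and the data have a density.

(ii) Let $\Y\in\R^{mT\times N}$ have block rows $\Y_{T-1},\dots,\Y_0$, chosen so that $\Y\Y^\top=NT(\Sig-\mb U\Sig\mb U^\top)$. The block columns of $\Z$ are the matrices $\mb U^t\Y$, $0\le t<T$, so $\Z\Z^\top=NT\Sig$ by telescoping. Further, $\Y_+\Z^\top$ equals $\Y_T\Y^\top$ plus terms free of $\Y_T$. As $\Y$ has full row rank, a choice of $\Y_T$ gives it any value.
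\end{proof}

\subsection{Realizations with a Prescribed Characteristic Polynomial}

For a sequence $\M=(\M_0,\dots,\M_{L-1})$ of $m\times m$ matrices, let
\[
\cV_k:=\Big\{\mb p=\sum_{j=0}^k\mb p_jz^j\in\cP_k^m:\ \sum_{j=0}^k\M_{i+j}\mb p_j=\mb 0\ \text{ for }0\le i<L-k\Big\}.
\]
There are no constraints when $k\ge L$. The next lemma is the usual matrix-fraction construction \citep{kailath}.

\begin{lemma}\label{lem:mfd}
Let $\mb D(z)$ be an $m\times m$ matrix whose $a$th column lies in $\cV_{\nu_a}$. If $\chi=\det\mb D$ is monic of degree $d=\sum_a\nu_a$, then $\M$ has a realization of order $d$ with $\chi_{\W_1}=\chi$. In particular, if $L\in\{2k-1,2k\}$ and $(\M_{i+j})_{0\le i,j<k}$ is invertible, then $\M$ has a realization of every order $d\ge mk$.
\end{lemma}

\begin{proof}
Take the state space $\R[z]^m/\mb D\R[z]^m$. Let $\W_1$ be multiplication by $z$, and let $\W_2$ send a constant vector to its class. By the Smith form, the space has dimension $d$ and $\chi_{\W_1}=\chi$. Since $\deg\det\mb D=\sum_a\nu_a$, the coefficients of $z^{\nu_a}$ in the respective columns are linearly independent. Hence $\deg(\mb D\mb q)=\max_a(\nu_a+\deg q_a)$. Every element of $\mb D\R[z]^m$ of degree below $L$ is therefore a combination of the columns multiplied by powers $z^i$ with $i<L-\nu_a$. The map $\mb p\mapsto\sum_j\M_j\mb p_j$ on $\cP_{L-1}^m$ vanishes on these. It thus descends to a subspace of the state space, and any linear extension $\W_3$ satisfies $\W_3\W_1^j\W_2=\M_j$ for $j<L$.

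For the last claim, invertibility yields a matrix $\mb D=z^k\I_m+(\text{lower powers})$ with columns in $\cV_k$. Larger orders follow by padding with zeros.
\end{proof}

\begin{lemma}\label{lem:assign}
If $d$ is $L$-sufficient, there is a nonzero polynomial $g$ on $(\R^{m\times m})^L$ with the following property. Whenever $g(\M)\ne0$, every real monic $\chi$ of degree $d$ is the characteristic polynomial of a realization of $\M$ of order $d$. If $d\ge mL$, one can take $g=1$.
\end{lemma}

\begin{proof}
If $m=1$, then $d\ge L$ and we take $\mb D=\chi$. Let $m\ge2$ and $\nu:=\lfloor d/m\rfloor$. Choose $\nu_1,\dots,\nu_m\in\{\nu,\nu+1\}$ with sum $d$, and put $n_c:=\nu_1+\dots+\nu_c$ and $n_0:=0$. Let $\mb e_1,\dots,\mb e_{m-1}$ be the standard basis of $\R^{m-1}$, and set $\mb e_0=\mb e_m=\mb 0$. Let $\mb E^0(z)$ be the $(m-1)\times m$ matrix with columns $z^{\nu_a}\mb e_a-\mb e_{a-1}$. Its signed maximal minors are $u_a=\pm z^{n_{a-1}}$, so
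\begin{equation}\label{eq:span}
u_1\cP_{\nu_1}+\dots+u_m\cP_{\nu_m}=\cP_d .
\end{equation}
If $d\ge mL$, all columns are unconstrained. By \eqref{eq:span} we can append a row to $\mb E^0$ that makes the determinant $\chi$, and Lemma~\ref{lem:mfd} applies. Assume from now on that $h:=L-\nu\ge1$. Sufficiency then reads
\begin{equation}\label{eq:suff}
(m-1)h+L<d .
\end{equation}

\emph{Step 1: an example.} Let $\M_l'$ consist of the first $m-1$ columns of $\M_l$. For $k\in\{\nu,\nu+1\}$, define $\mathcal H_k\mb p:=(\sum_j\M'_{i+j}\mb p_j)_{0\le i<L-k}$ on $\cP_k^{m-1}$. Consider the sequence with
\[
(\M'_l)_{bc}=1\ \text{ if }\ l+1+(b-1)h=n_c,\qquad (\M'_l)_{bc}=0\ \text{ otherwise},
\]
for $1\le b\le m$ and $1\le c<m$. Give output coordinate $b$ of block $i$ the label $i+1+(b-1)h$. The labels are distinct because $i<h$, and they lie in $[1,d-k-1]$ by \eqref{eq:suff}. The map $\mathcal H_k$ sends $z^j\mb e_c$ to the coordinate vector with label $n_c-j$, or to zero if there is no such label. Since $\nu_c\le k+1$, the numbers $n_c-j$ with $0\le j\le k$ cover $[1,n_{m-1}]$, and $n_{m-1}\ge d-k-1$. So $\mathcal H_k$ is onto.

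Moreover, column $a$ of $\mb E^0$ lies in $\ker\mathcal H_{\nu_a}$. For $1<a<m$, its two monomials both correspond to the number $n_{a-1}$ and cancel. For $a=1$ and $a=m$, its only monomial corresponds to $0$ or $d-\nu_m$, respectively, which is not a label.

\emph{Step 2: generic sequences.} For any $\M$ such that both maps $\mathcal H_k$ are onto, let $\mb E$ be obtained by projecting column $a$ of $\mb E^0$ orthogonally onto $\ker\mathcal H_{\nu_a}$, for each $a$. The coefficients of $\mb E$ are rational in $\M$. Surjectivity of the $\mathcal H_k$, and \eqref{eq:span} for the minors of $\mb E$, are full-rank conditions that hold in the example. They therefore hold off the zero set of a nonzero polynomial $g$.

\emph{Step 3: linearization.} Let $g(\M)\ne0$, and consider $\det:\cV_{\nu_1}\times\dots\times\cV_{\nu_m}\to\cP_d$. The matrix formed by $\mb E$ and a zero last row lies in the domain and has determinant zero. The differential there is $\dot{\mb D}\mapsto\sum_au_a\dot D_{ma}$. Because $\mathcal H_{\nu_a}$ is onto, the last entry of an element of $\cV_{\nu_a}$ can be any element of $\cP_{\nu_a}$. By \eqref{eq:span} the differential is onto, so the image of $\det$ contains a neighborhood of zero. Scaling one column shows that the image is all of $\cP_d$. Lemma~\ref{lem:mfd} completes the proof.
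\end{proof}

\subsection{Realizations with a Small Spectral Radius}

For fixed $d$ and $L$, let $\cS_r$ be the closure of $\{\bPhi_L(\bth):\bth\in\Theta,\ \rco(\bth)\le r\}$. The weights are unbounded on this set, so limits have to be taken with some care. We use the standard relations between the dimensions of the domain, image, and fibers of a semialgebraic map \citep{bcr}.

\begin{lemma}\label{lem:obstruction}
If $L\ge2$ and $d<d_L$, then some nonzero polynomial vanishes on $\bigcap_{r>0}\cS_r$.
\end{lemma}

\begin{proof}
\emph{Step 1: compactification.} Let $\M\ne\mb 0$ lie in the intersection. Take $\bth_j$ with $\bPhi_L(\bth_j)\to\M$ and $\rco(\bth_j)\to0$. We pass to subsequences freely. We may assume that the minimal realizations of the $\bth_j$ have a common order $n$ with $1\le n\le d$. Let $\chi_j$ be their characteristic polynomials. By \eqref{eq:kalman}, $\chi_j$ has at most $d-n$ distinct roots of modulus above $\rco(\bth_j)$. After scaling to unit norm, the $\chi_j$ thus converge to an element of
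\[
\mathcal B_n:=\{0\}\cup\{p\in\cP_n: p\text{ has at most }d-n\text{ distinct nonzero complex roots}\}.
\]
This set is semialgebraic, invariant under scalar multiples, and of dimension at most $d-n+1$.

Since $n\le mL$, the matrix $\cC_L$ has rank $n$ for generic weights of order $n$. Perturb the minimal realizations to have this property, so slightly that the two limits above are unchanged. Choose coordinates in which $\X_j:=\cC_L$ has orthonormal rows. Then $\W_3=\bPhi_L\X_j^\top$ is bounded. Choose an invertible $\mb G_j$ such that $[\mb B_j\ \ \mb E_j]:=\mb G_j[\W_1\ \ \I_n]$ has orthonormal rows. In the limit we obtain $\mb B,\mb E\in\R^{n\times n}$, $\X=[\X^0\ \cdots\ \X^{L-1}]\in\R^{n\times mL}$, and $\W\in\R^{m\times n}$ with $\M=\W\X$ and
\begin{equation}\label{eq:limit}
\rank\X=\rank[\mb B\ \ \mb E]=n,\qquad \mb B\X^k=\mb E\X^{k+1}\ \ (0\le k\le L-2),\qquad \det(z\mb E-\mb B)\in\mathcal B_n .
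\end{equation}
Let $\mathcal Y_n$ be the semialgebraic set of all $(\mb B,\mb E,\X,\W)$ satisfying \eqref{eq:limit}.

\emph{Step 2: counting pencils.} Every fiber of $(\mb B,\mb E)\mapsto\det(z\mb E-\mb B)$ has dimension at most $2n^2-n-1$. For the zero fiber this is due to \citet{waterhouse}. Here is a short proof over $\mathbb C$, which implies the real statement. Let $\mb K(z)$ be the companion matrix of $w^n-z$. The matrices $p(\mb K(z))$ with $\deg p\le n$ form an $(n+1)$-dimensional space of pencils, and $\det p(\mb K(z))=\prod_{w^n=z}p(w)$ vanishes identically only if $p=0$. The zero fiber is a cone that meets this space only at the origin, so its codimension is at least $n+1$. Upper semicontinuity of the local fiber dimension extends the bound to all points near the origin, and homogeneity extends it to all points. Consequently, the pencils in \eqref{eq:limit} form a set of dimension at most $2n^2+d-2n$.

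\emph{Step 3: counting trajectories.} Fix a point of $\mathcal Y_n$. We claim that the $n(L-1)$ equations $\mb B\boldsymbol\xi_k=\mb E\boldsymbol\xi_{k+1}$ in $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{L-1}\in\R^n$ are independent. A dependence consists of row vectors $\mb w_0,\dots,\mb w_{L-2}$ such that, with $\mb w_{-1}=\mb w_{L-1}=\mb 0$,
\[
\mb a_k:=\mb w_k\mb B=\mb w_{k-1}\mb E\qquad(0\le k<L).
\]
Then $\mb a_0=\mb a_{L-1}=\mb 0$, and $\mb a_k\X^i=\mb a_{k+1}\X^{i+1}$ for $k,i\le L-2$. The square array $(\mb a_k\X^i)_{k,i}$ is constant along diagonals, and every diagonal meets its first or last row. So $\mb a_k\X=\mb 0$ for all $k$. The rank conditions give $\mb a_k=\mb 0$ and then $\mb w_k=\mb 0$, which proves the claim.

For a fixed pencil, $\X$ thus ranges in a space of dimension $mn$, and so does $\W$. Hence $\dim\mathcal Y_n\le2n^2+d+(2m-2)n$.

\emph{Step 4: removing the symmetries.} The group $\mathrm{GL}_n\times\mathrm{GL}_n$ acts on $\mathcal Y_n$ by
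\[
(\mb B,\mb E,\X,\W)\mapsto(\mb G\mb B\bS^{-1},\mb G\mb E\bS^{-1},\bS\X,\W\bS^{-1}).
\]
The action preserves $\W\X$, and it is free by the rank conditions. The set of products $\W\X$ therefore has dimension at most $d+(2m-2)n\le(2m-1)d<m^2L$. The union of these sets over $n$, together with $\{\mb 0\}$, is semialgebraic of positive codimension. It lies in the zero set of a nonzero polynomial.
\end{proof}

\subsection{Rigidity Near a Pure Delay}

Let $\J$ be the block Hankel matrix of the sequence with $\M_{T-1}=\I_m$ and all other terms zero. It reverses the order of the blocks, and $\J=\J^\top=\J^{-1}$.

\begin{lemma}\label{lem:rigid}
Fix a block Hankel matrix $\mb F$, and put $\bH_\delta:=\J+\delta\mb F$ and $\mb B_\delta:=\bH_\delta^\top\bH_\delta+\I$. There is a constant $C$ such that the following holds for all small $\delta>0$. If $\bH$ is block Hankel, shares its first $T$ terms with $\bH_\delta$, and satisfies
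\[
\begin{bmatrix}\bQ&\bH\\ \bH^\top&\bP\end{bmatrix}\succeq\mb 0,\qquad \bN_0(\bP,\bQ)\preceq(1+\delta^2)\,\mb B_\delta\otimes\I_m
\]
for some $\bP,\bQ$, then $\|\bH-\bH_\delta\|\le C\delta^2$.
\end{lemma}

\begin{proof}
Implied constants depend only on $m$, $T$, and $\mb F$. The hypotheses bound $\bP$, $\bQ$, and hence $\bH$. Factor the block matrix as $\bQ=\cO\cO^\top$, $\bP=\cC^\top\cC$, $\bH=\cO\cC$. Put
\[
\Del:=\bH-\bH_\delta,\quad \X:=\bP-\bH_\delta^\top\bH_\delta,\quad \Y:=\bQ-\I,\quad \mb G:=\cC-\cO^\top\bH_\delta,\quad \xi:=\delta^2+\delta(\|\Y\|+\|\Del\|).
\]
Expanding the product gives
\begin{align}
\mb G^\top\mb G&=\X+\bH_\delta^\top\Y\bH_\delta-\bH_\delta^\top\Del-\Del^\top\bH_\delta\nonumber\\
&=\X+\J\Y\J-\J\Del-(\J\Del)^\top+O(\xi).\label{eq:gram}
\end{align}
The matrix $\J\Del$ is strictly block upper triangular. Every block on its $k$th superdiagonal equals $\Del_{T-1+k}$, the term of index $T-1+k$ in the sequence of $\Del$. Hence $\tr\mb G^\top\mb G=\tr\X+\tr\Y+O(\xi)$.

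Since $\bN_0(\bH_\delta^\top\bH_\delta,\I)=\mb B_\delta\otimes\I_m$, the matrix $\boldsymbol\Gamma:=\delta^2\mb B_\delta\otimes\I_m-\bN_0(\X,\Y)$ is positive semidefinite. Its trace is $O(\delta^2)-m(\tr\X+\tr\Y)$. Thus $\tr\boldsymbol\Gamma+m\tr\mb G^\top\mb G=O(\xi)$. Both matrices are positive semidefinite, so
\begin{equation}\label{eq:small}
\mb G^\top\mb G=O(\xi),\qquad \bN_0(\X,\Y)=O(\xi).
\end{equation}

For $1\le k<T$, let $\tau_k$ denote the sum of the blocks on the $k$th superdiagonal. We have $\tau_k(\J\Y\J)=\tau_k(\Y)^\top$. Applying $\tau_k$ to \eqref{eq:gram} and \eqref{eq:small} yields
\[
(T-k)\Del_{T-1+k}=\tau_k(\X)+\tau_k(\Y)^\top+O(\xi),\qquad \tau_k(\X)\otimes\I_m+\I_m\otimes\tau_k(\Y)=O(\xi).
\]
The kernel of $(\mb V,\mb V')\mapsto\mb V\otimes\I_m+\I_m\otimes\mb V'$ consists of the pairs $(c\I_m,-c\I_m)$, on which $\mb V+\mb V'^\top$ vanishes. The second relation therefore gives $\tau_k(\X)+\tau_k(\Y)^\top=O(\xi)$, and so $\Del=O(\xi)$.

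Finally, $\cO\mb G=\Del-\Y\bH_\delta$. Since $\cO$, $\bH_\delta^{-1}$, and $\xi$ are bounded, $\Y=O(\sqrt\xi)$. The definition of $\xi$ now gives $\xi\le\delta^2+O(\delta\sqrt\xi)$. Hence $\xi=O(\delta^2)$ and $\Del=O(\delta^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:widths}}\label{app:widths}

\begin{proof}
(i) Let $k=\lceil T/2\rceil$. The determinant of $(\M^*_{i+j})_{0\le i,j<k}$ is a nonzero polynomial in $\bPhi^*$, so this matrix is almost surely invertible by Lemma~\ref{lem:data}(i). It equals $\cO_k\cC_k$ for any $\bth\in\Omega$, which forces $d\ge mk$. The converse is Lemma~\ref{lem:mfd}.

(ii) Apply Lemmas~\ref{lem:assign} and~\ref{lem:obstruction} with $L=T$, together with Lemma~\ref{lem:data}(i). For the second claim, a nilpotent realization would place $\bPhi^*$ in every $\cS_r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharpness}}\label{app:sharpness}

\begin{proof}
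\emph{Properties of $f$.} The matrix $\bN(\bP,\bQ)$ is the sum of $\bP\otimes\I_m$, a symmetric permutation of $\I_m\otimes\bQ$, and $\boldsymbol\Gamma(\bP\otimes\bQ)\boldsymbol\Gamma^\top$ for a fixed matrix $\boldsymbol\Gamma$. On positive semidefinite pairs, therefore, $\bN\succeq\bN_0$, the function $\sigma$ is non-decreasing in each argument, and
\[
\sigma(\bP,\bQ)\ge2\lambda_{\min}(\Sig)\max\{\|\bP\|,\|\bQ\|\}.
\]
This bound shows that $f(\bH)$ is attained and lower semicontinuous in $(\Sig,\bH)$. Feasible pairs satisfy $\|\bH\|^2\le\|\bP\|\|\bQ\|$, so it also gives
\begin{equation}\label{eq:coercive}
f(\bH)\ge2\lambda_{\min}(\Sig)\|\bH\| .
\end{equation}
If $(\bP,\bQ)$ is feasible for $\bH$, then $(\bP+t\I,\bQ+t\I)$ is feasible for every $\bH'$ with $\|\bH'-\bH\|\le t$. This gives upper semicontinuity. Thus $f$ is continuous, and $s_\star$ is attained by \eqref{eq:coercive}.

(i) Let $\mb K$ be the Jacobian of $\operatorname{vec}\bPhi_T$. By \eqref{eq:loss}, the Hessian at $\bth\in\Omega$ is $2\mb K^\top(\Sig\otimes\I_m)\mb K$, whose nonzero eigenvalues are those of $2(\Sig\otimes\I_m)\mb K\mb K^\top$. By the product rule, as in \citet{kp}, block row $k$ of $\mb K$ is
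\[
\Big[\ \sum_{i+j=k-1}(\W_1^j\W_2)^\top\otimes\W_3\W_1^i\qquad \I_m\otimes\W_3\W_1^k\qquad(\W_1^k\W_2)^\top\otimes\I_m\ \Big].
\]
Multiplying out gives $\mb K\mb K^\top=\bN(\bP(\bth),\bQ(\bth))$.

(ii) The pair $(\bP(\bth_\bS),\bQ(\bth_\bS))$ is feasible for $\bH:=\bH(\bth)$, so $\lambda(\bth_\bS)\ge f(\bH)$. For the converse, take $(\bP,\bQ)$ that makes the block matrix in \eqref{eq:f} positive definite. Split $\R^d=\mathcal X_1\oplus\mathcal X_2\oplus\mathcal X_3$ with $\mathcal X_2=\ran\cC_T\cap\ker\cO_T$ and $\mathcal X_1\oplus\mathcal X_2=\ran\cC_T$. In adapted coordinates,
\[
\cC_T=\begin{bmatrix}\mb C_1\\ \mb C_2\\ \mb 0\end{bmatrix},\qquad \cO_T=[\mb O_1\ \ \mb 0\ \ \mb O_3],\qquad \bH=\mb O_1\mb C_1,
\]
where $\mb O_1$ is injective and $\mb C_1$ is surjective. Take a compact singular value decomposition $\bQ^{-1/2}\bH\bP^{-1/2}=\mb V_1\mb D\mb V_2^\top$. Positive definiteness gives $\mb D\prec\I$. Any two full-rank factorizations of $\bH$ differ by a change of basis of $\mathcal X_1$, so we can arrange
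\[
\mb O_1=\bQ^{1/2}\mb V_1\mb D^{1/2},\qquad \mb C_1=\mb D^{1/2}\mb V_2^\top\bP^{1/2}.
\]
Then $\mb C_1^\top\mb C_1\prec\bP$ and $\mb O_1\mb O_1^\top\prec\bQ$. Rescaling $\mathcal X_2$ and $\mathcal X_3$ makes $\mb C_2$ and $\mb O_3$ arbitrarily small. Hence some $\bS$ satisfies $\bP(\bth_\bS)\preceq\bP$ and $\bQ(\bth_\bS)\preceq\bQ$, and so $\lambda(\bth_\bS)\le\sigma(\bP,\bQ)$. Apply this to an optimal pair shifted by $(t\I,t\I)$, and let $t\downarrow0$.

(iii) The determinant is a nonzero polynomial on block Hankel matrices. By Lemma~\ref{lem:data}(i), almost surely it remains nonzero as a polynomial in $\M_T,\dots,\M_{2T-2}$ once $\bPhi^*$ is substituted. Invertible completions are then dense among all completions. By Lemma~\ref{lem:mfd}, each equals $\bH(\bth)$ for some $\bth\in\Omega$. The claim follows from (ii) and the continuity of $f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

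\begin{proof}[Proof of part (i)]
Take $g$ from Lemma~\ref{lem:assign} with $L=2T-1$. By Lemma~\ref{lem:data}(i), almost surely $g(\bPhi^*,\cdot)$ is a nonzero polynomial. If $d\ge m(2T-1)$, this is true for all data. Given $\varepsilon>0$, continuity of $f$ then provides a completion $\bH\ne\mb 0$ with $g(\bH)\ne0$ and $f(\bH)<s_\star+\varepsilon$.

For any $\chi$, Lemma~\ref{lem:assign} gives $\bth\in\Omega$ with $\bH(\bth)=\bH$ and $\chi_{\W_1}=\chi$. By Theorem~\ref{thm:sharpness}(ii), some $\bth_\bS$ has sharpness below $s_\star+\varepsilon$, and no element of $\Omega$ has sharpness below $s_\star$. This proves the displayed identity.

Now take $\chi=z^d-r^d$. For $r=0$, both radii vanish. For $r>0$, the eigenvalues are simple and have modulus $r$, and the minimal realization has positive order because $\bH\ne\mb 0$. Hence $\rco=\varrho=r$, and $s(r)=\bar s(r)=s_\star$.
\end{proof}

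\begin{proof}[Proof of part (ii)]
Throughout, $\cS_r$ refers to $L=2T-1$.

\emph{Step 1: a ball of obstructed sequences.} Let $g$ be the polynomial of Lemma~\ref{lem:obstruction}. Let $g_p$, of degree $p$, be the lowest nonzero homogeneous part of its expansion about $\J$. Pick a block Hankel matrix $\mb F$ with $g_p(\mb F)\ne0$. With the notation of Lemma~\ref{lem:rigid}, let $\mathcal K$ be the set of block Hankel matrices within distance $C\delta^2$ of $\bH_\delta$. On $\mathcal K$ we have $g=\delta^p(g_p(\mb F)+O(\delta))$.

Fix $\delta>0$ so small that Lemma~\ref{lem:rigid} applies, $g$ has no zero on $\mathcal K$, $\bH_\delta$ is invertible, and $\frac14\I\prec\mb B_\delta^{-1}\preceq\I$. The sets $\cS_r$ are closed and nested, and their intersection misses the compact set $\mathcal K$. So $\mathcal K\cap\cS_{r_0}=\emptyset$ for some $r_0>0$.

\emph{Step 2: the data.} Let $\gamma:=\max\{2,R/r_0\}$ and $\Lam:=\operatorname{diag}(\I_m,\gamma\I_m,\dots,\gamma^{T-1}\I_m)$. For $\varepsilon>0$, set
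\[
\Sig:=\Lam^{-1}\mb B_\delta^{-1}\Lam^{-1},\qquad \bH^0:=\varepsilon\Lam\bH_\delta\Lam,
\]
and let $\bPhi^*$ be the first block row of the block Hankel matrix $\bH^0$. Since
\[
\Sig-\mb U\Sig\mb U^\top=\Lam^{-1}\big(\mb B_\delta^{-1}-\gamma^{-2}\mb U\mb B_\delta^{-1}\mb U^\top\big)\Lam^{-1}\succ\mb 0,
\]
this pair arises from a training set by Lemma~\ref{lem:data}(ii).

\emph{Step 3: the gap.} Write $\bP=\varepsilon\Lam\bP'\Lam$, $\bQ=\varepsilon\Lam\bQ'\Lam$, and $\bH=\varepsilon\Lam\bH'\Lam$. This substitution preserves feasibility in \eqref{eq:f}. Moreover, $(\Sig\otimes\I_m)\bN_0(\bP,\bQ)$ is similar to $\varepsilon(\mb B_\delta^{-1}\otimes\I_m)\bN_0(\bP',\bQ')$.

The pair $\bP'=\bH_\delta^\top\bH_\delta$, $\bQ'=\I$ is feasible for $\bH_\delta$. For this pair the last matrix is $\varepsilon\I$, while $\bN(\bP,\bQ)-\bN_0(\bP,\bQ)=O(\varepsilon^2)$. Hence $f(\bH^0)\le2\varepsilon+O(\varepsilon^2)$, with $\delta$ and $\gamma$ fixed. Fix a small $\varepsilon$ and a constant $c_1$ such that
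\[
f(\bH^0)<c_1<c_2:=2\varepsilon(1+\delta^2).
\]
Suppose that a completion $\bH$ has $f(\bH)\le c_2$. As $\bN\succeq\bN_0$, an optimal pair satisfies $\bN_0(\bP',\bQ')\preceq(1+\delta^2)\mb B_\delta\otimes\I_m$. Lemma~\ref{lem:rigid} gives $\bH'\in\mathcal K$, so $\bH'\notin\cS_{r_0}$. The bijection $\bth\mapsto(\gamma\W_1,\varepsilon\W_2,\W_3)$ multiplies $\rco$ by $\gamma$ and $\M_k$ by $\varepsilon\gamma^k$. Therefore $\bH\notin\cS_{\gamma r_0}$, and in particular $\bH\notin\cS_R$.

\emph{Step 4: openness.} We have shown that our pair $(\Sig,\bPhi^*)$ has two properties:
\begin{enumerate}
\item[(a)] some invertible completion has $f<c_1$;
\item[(b)] every completion in $\cS_R$ has $f>c_2$.
\end{enumerate}
Property (a) is open by continuity. Property (b) is open as well. Indeed, along a convergent sequence of pairs that violate it, the violating completions are bounded by \eqref{eq:coercive}, and a limit point violates (b) for the limiting pair. The training sets satisfying (a) and (b) thus form a nonempty open set, which has positive probability.

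On this set, (a), Lemma~\ref{lem:mfd}, and Theorem~\ref{thm:sharpness}(ii) give $\inf_\Omega\lambda<c_1$. If $\bth\in\Omega$ and $\rco(\bth)\le R$, then (b) gives $\lambda(\bth)\ge f(\bH(\bth))>c_2$.

\emph{Step 5: a system for which the event is typical.} Take $N=m(T+1)$, and choose a training set in the open set whose empirical second-moment matrix $\boldsymbol\Gamma$ of $(\mb y_0,\dots,\mb y_T)$ is nonsingular. In \eqref{eq:lds}, let the state consist of $T+1$ blocks, let $\mb A$ shift them upward, and let $\mb C$ read the first block. Use no process noise, measurement covariance $t\I$, and a centered initial state with covariance $\boldsymbol\Gamma-t\I\succ\mb 0$, for small $t>0$. The trajectories have second moment $\boldsymbol\Gamma$. The pair $(\Sig,\bPhi^*)$ is a continuous function of the empirical second moment, so the law of large numbers completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:gd}}\label{app:gd}

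\begin{proof}
Both parts follow from Theorem~\ref{thm:main} and the next two facts.

\emph{If $\bth\in\Omega$ and $\lambda(\bth)<2/\eta$, then GD started sufficiently near $\bth$ converges to a point of $\Omega$ as near to $\bth$ as desired.} Let $e:=\loss-\min\loss$. On a small ball about $\bth$, the Hessian is bounded above by a constant below $2/\eta$, and the \L{}ojasiewicz inequality $\|\nabla e\|\ge c\,e^{\alpha}$ holds for some $c>0$ and $\alpha\in(0,1)$. For steps inside the ball, the descent lemma gives $e(\bth_k)-e(\bth_{k+1})\ge c'\|\nabla e(\bth_k)\|\,\|\bth_{k+1}-\bth_k\|$ in the Euclidean norm. Concavity of $t^{1-\alpha}$ then gives
\[
\|\bth_{k+1}-\bth_k\|\le C\big(e(\bth_k)^{1-\alpha}-e(\bth_{k+1})^{1-\alpha}\big).
\]
Take a smaller ball that one step maps into the first. By induction, if $\bth_0$ is close enough to $\bth$, the iterates stay in the smaller ball and their path has length at most $Ce(\bth_0)^{1-\alpha}$. The limit is a critical point, so $e=0$ there by the \L{}ojasiewicz inequality.

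\emph{For all but finitely many $\eta$, the initializations that converge to some $\bth\in\Omega$ with $\lambda(\bth)>2/\eta$ form a null set.} Exclude the finitely many $\eta$ for which $\I-\eta\nabla^2\loss(\mb 0)$ is singular. The step map is then polynomial with a Jacobian determinant that is not identically zero, so it pulls null sets back to null sets.

At such a minimizer, let $\mathcal E\ne\{\mb 0\}$ be spanned by the eigenvectors of $\I-\eta\nabla^2\loss(\bth)$ with eigenvalue below $-1$. These eigenvalues have modulus at least $1+4\beta$ for some $\beta>0$, and all others lie in $[-1,1]$. Take a closed ball about $\bth$ on which the Jacobian is within $\beta$ of its value at $\bth$. Suppose two points of the ball differ by $(\mb u,\mb v)\in\mathcal E\oplus\mathcal E^\perp$ with $\|\mb v\|\le\|\mb u\|$. Their images then differ by $(\mb u',\mb v')$ with $\|\mb v'\|\le(1+2\beta)\|\mb u\|\le\|\mb u'\|$. Iterating, we see that the closed set of points whose orbits remain in the ball meets each translate of $\mathcal E$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all these minimizers, and taking preimages under the iterates finishes the proof.
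\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Here $\Z=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$, $M_0^*=2$, and $M_1^*=-4$. Theorem~\ref{thm:sharpness}(i) gives $\lambda(\bth)=\lambda_{\max}(\Z^\top\bN\Z)$ on $\Omega$. The second diagonal entry of this matrix yields
\[
\lambda(\bth)\ge\|(\W_1+2\I)\W_2\|^2+\|\W_3(\W_1+2\I)\|^2+\|\W_2\|^2\|\W_3\|^2\ge2|M_2(\bth)-8|+4 .
\]
By the Cayley--Hamilton theorem, $M_2(\bth)=8-2\chi_{\W_1}(-2)$. Hence $\lambda(\bth)\ge4+4|\chi_{\W_1}(-2)|$.

The choice $\W_1=-2\I$, $\W_2=\W_3^\top=(\sqrt2,0)^\top$ lies in $\Omega$ and has $\Z^\top\bN\Z=4\I$ and $\rco=0$. So $s(0)=4$.

Now let $\rco(\bth)=1$. This occurs, for instance, when $\chi_{\W_1}=z^2-1$, which Lemma~\ref{lem:assign} allows. A minimal realization of order one would have eigenvalue $M_1^*/M_0^*=-2$, and \eqref{eq:kalman} would give $\rco\in\{0,2\}$. So $\bth$ is minimal, both eigenvalues lie in the closed unit disk, and $|\chi_{\W_1}(-2)|\ge1$. Therefore $s(1)\ge8$.
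\end{proof}

\section{Proof of Proposition~\ref{prop:monotone}}\label{app:monotone}

\begin{proof}
Let $\kappa:=\lceil d/m\rceil\ge T$. Call $\bth$ \emph{regular} if $\cC_\kappa$ and $\cO_\kappa$ have rank $d$ and $\cO_{\kappa-1}\cC_{\kappa-1}$ is invertible. Each of the three conditions is met by a suitable shift register, so the irregular points form a proper algebraic subset of $\Theta$. This subset is a finite union of manifolds of dimension below $\dim\Theta$. By Sard's theorem and Lemma~\ref{lem:data}(i), almost surely $\bPhi^*$ is a regular value of $\bPhi_T$ and of its restriction to each of them. Then $\Omega$ is a manifold that meets each of them in a submanifold of smaller dimension. So regular points are dense in $\Omega$.

Let $\bth\in\Omega$, $r>\varrho(\bth)$, and $\varepsilon>0$. A minimal realization of $\bth$, padded with zeros, has the same Markov parameters and $\rho(\W_1)=\varrho(\bth)$. Near it, choose a regular $\bth'=(\W_1',\W_2',\W_3')\in\Omega$ with
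\[
\rho(\W_1')<r,\qquad f(\bH(\bth'))\le f(\bH(\bth))+\varepsilon\le\lambda(\bth)+\varepsilon .
\]
At $\bth'$ we have $\R^d=\ran\cC_{\kappa-1}\oplus\ker\cO_{\kappa-1}$. Let $\boldsymbol\Pi$ be the projection onto the second summand along the first, and put $\bth_t:=(\W_1'+t\boldsymbol\Pi,\W_2',\W_3')$. Since $\boldsymbol\Pi\cC_{\kappa-1}=\mb 0$ and $\cO_{\kappa-1}\boldsymbol\Pi=\mb 0$, the matrices $\cC_\kappa$ and $\cO_\kappa$ do not depend on $t$. Every $\bth_t$ is therefore minimal, lies in $\Omega$, and has Hankel matrix $\bH(\bth')$.

As $\tr\boldsymbol\Pi=d-m(\kappa-1)\ge1$, the spectral radius of $\W_1'+t\boldsymbol\Pi$ tends to infinity with $t$. By continuity it equals $r$ for some $t$, and Theorem~\ref{thm:sharpness}(ii) gives $\bar s(r)\le\lambda(\bth)+\varepsilon$. Hence $\bar s$ is non-increasing. It is finite because Lemma~\ref{lem:assign} provides a minimizer with $\varrho=0$, and its limit is $s_\star$ by Theorem~\ref{thm:sharpness}(iii).
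\end{proof}

\end{document}
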